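# The critical dimension for deploying an unreliable sensor network in a ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network of $n$ sensors is deployed in the unit ball of $\mathbb R^d$, and only $k$ of its packets, chosen uniformly at random, reach a fusion center. The cost is the expected covering radius of the sensors that are heard. On a segment, Cortés showed for several arrival rates that grouping the sensors into clusters is optimal. We show that in the ball every choice of cluster sizes $c_1,\dots,c_b$ has a critical dimension
$$D=\sum_{j}\frac{1-q^{c_j}}{1+q^{c_j}},\qquad q=1-\frac kn .$$
Fix $\varepsilon\in(0,1)$. If $d\ge(1+\varepsilon)D$, no placement of the clusters improves on gathering all sensors at the origin by more than an amount exponentially small in $d$. If $d\le(1-\varepsilon)D$ and $d$ is large, we determine the best improvement up to a factor that depends only on $\varepsilon$. Merging clusters always lowers $D$. Without clusters, $d=D$ exactly when $k$ is the harmonic mean of $n$ and $d$. The lower bound rests on a weighted, exponential-scale form of the upper bound theorem for polytopes.

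## 1. Introduction

Placing several sensors at one location is the simplest protection against packet loss. It plays the role of a repetition code, and one would like to know how it compares with the best possible protection.

We study this question in the model of Cortés [1]. Each of $n$ agents reports one measurement, a uniformly random set of $k$ reports arrives, and the cost is the expected covering radius of the corresponding positions. Our environment is the Euclidean ball. There, $k$ reliable agents can do better than a single agent at the origin exactly when $d<k$. We ask how much of this range of dimensions survives packet loss, and how the answer depends on the cluster sizes.

*Literature review.* The work [1] treats the segment for $k\in\{1,2,3,n-1,n\}$ and finds clustered minimizers. It compares an unreliable network with a reliable one of $k$ agents, and suggests that the trade-off between the size and the number of clusters persists in higher dimensions [1, Corollary 5.3 and Remark 5.8]. Frasca et al. [2] prove that equal spacing on the segment is asymptotically optimal at a fixed failure rate. Coverage thresholds for planar grids and random deployments appear in [3].

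In the ball, the problem is governed by the probability that the received positions positively span $\mathbb R^d$. For independent samples from a density, this probability is small once $d$ substantially exceeds $k/2$ [4, 5]. For deterministic positions that are all equally likely to be heard, it is bounded by McMullen's upper bound theorem [6] through Gale duality; see [7], and [8] for related questions in sparse recovery. That theorem would give the threshold in our lower bound when all clusters have the same size. However, it counts faces only by cardinality, whereas unequal clusters are heard with unequal probabilities. It also gives no control of the margin by which the vectors span, which is what the covering radius depends on.

For unequal probabilities we combine van Kampen's obstruction [9] with algebraic shifting [10] in its colored form [11, 12], taken along the moment curve (cf. [13]). We also use anisotropy in characteristic two, a technique due to Papadakis and Petrotou [14]. Oba [15] developed a multigraded version for balanced spheres, and [16, Section 8] uses anisotropy to bound face numbers of complexes with vanishing van Kampen class. We claim no novelty for these principles, and we prove in full the colored statement that we need. Our construction borrows the idea of concatenated codes [17].

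*Statement of contributions.* We measure a deployment by its gain, the amount by which it improves on gathering all agents at the origin. For arbitrary $n$, $k$ and cluster sizes, and for $\varepsilon\in(0,1)$, we prove the following.

- If $d\ge(1+\varepsilon)D$, the gain is at most $2e^{-\varepsilon^2d/8}$ (Theorem 5.1).
- If $d_0(\varepsilon)\le d\le(1-\varepsilon)D$, the optimal gain is $\min\{1,d^{-1}\log(1+D/d)\}$ up to a factor depending only on $\varepsilon$ (Theorems 5.1 and 5.3).

For unrestricted deployments, $D=nk/(2n-k)$. In the second regime such a network retains a constant fraction of the gain of $k$ reliable agents. In the first, if $d<k$, it retains an exponentially small fraction (Corollary 5.4). At any fixed arrival rate, in large dimensions just below the critical one, most agents of every minimizer stand alone (Corollary 5.5). Table 1 shows the cost of clustering. We do not identify the minimizers themselves.

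| Cluster size | 1 | 2 | 3 | $c$ |
|---|---|---|---|---|
| $D/n$ | $\frac{1-q}{1+q}$ | $\frac{1-q^2}{2(1+q^2)}$ | $\frac{1-q^3}{3(1+q^3)}$ | $\frac{1-q^c}{c(1+q^c)}$ |
| $D/n$ for $k=n/2$ | $1/3$ | $3/10$ | $7/27$ | $\frac{2^c-1}{c(2^c+1)}$ |

Table 1: Critical dimension per agent for clusters of equal size.

The main tool, Theorem 4.4, is to our knowledge new. It bounds the probability of positive spanning under independent deletions with arbitrary probabilities. The bound has one factor per vector, and that factor is best possible.

*Organization.* Section 2 collects background results and Section 3 defines the gain and the critical dimension. Section 4 relates the objective function to positive spanning and proves the weighted bound. Section 5 establishes the threshold, and Section 6 lists open questions.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $\operatorname{co}$ for the convex hull, $\|\cdot\|$ for the Euclidean norm, and $Q$ for the closed unit ball of $\mathbb R^d$, $d\geq1$.

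### 2.1. Convex geometric notions

The *margin* of a finite set $V\subset\mathbb R^d$ is
$$\operatorname{mg}(V)=\min_{\|u\|=1}\max_{v\in V}\langle u,v\rangle,\qquad \operatorname{mg}(\emptyset)=-\infty .$$
The set *positively spans* $\mathbb R^d$ if its margin is positive. We use two classical results.

**Theorem 2.1** (Kashin [18]). *For each $\eta\in(0,1)$ there is $\kappa\in(0,1]$ such that, whenever $d\le(1-\eta)N$, the space $\mathbb R^N$ has a $d$-dimensional subspace on which $\|u\|_1\ge\kappa\sqrt N\|u\|$.*

**Theorem 2.2** ([19, 20]). *There is an absolute constant $A\ge1$ such that the convex hull of any $m$ points of $Q$ has volume at most $\big(A\log(1+m/d)/d\big)^{d/2}\operatorname{vol}(Q)$.*

### 2.2. Random subsets

A family of subsets of $[n]$ is *monotone* if it is closed under taking subsets or closed under taking supersets.

**Lemma 2.3.** *The probability that a uniform $k$-subset of $[n]$ lies in a monotone family is at most twice the corresponding probability when each element is included independently with probability $k/n$.*

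*Proof.* The probability for a uniform $j$-subset is monotone in $j$. Condition on the size of the independent sample, and use that $k$ is a median of this size [21]. □

### 2.3. Parity arguments

Let $M\ge2$. Points $w_1,\dots,w_N\in\mathbb R^{2M-2}$ are in *general position* if any $2M-1$ of them are affinely independent. Disjoint $M$-sets $\sigma,\tau\subset[N]$ *cross* if $\operatorname{co}\{w_i\}_{i\in\sigma}$ meets $\operatorname{co}\{w_i\}_{i\in\tau}$. In general position, this happens exactly when $\sigma$ and $\tau$ are the two sign classes of the unique affine dependence on $\sigma\cup\tau$.

For sets of the same size $m$, listed increasingly, write $\sigma\prec\tau$ if $\sigma_1<\tau_1<\dots<\sigma_m<\tau_m$. By convention, $\emptyset\prec\emptyset$. On the moment curve $w_i=(i,i^2,\dots,i^{2M-2})$, the dependence on $2M$ points alternates in sign. Hence $\sigma$ and $\tau$ cross there exactly when $\sigma\prec\tau$ or $\tau\prec\sigma$.

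The next statement is van Kampen's invariance argument [9].

**Lemma 2.4.** *Let $z$ be a symmetric function on pairs of $M$-subsets of $[N]$, with values in a field of characteristic two, that vanishes on intersecting pairs. Suppose that*
$$\sum_{i\notin\rho}z(\rho\cup\{i\},\tau)=0\quad\text{whenever }|\rho|=M-1,\ |\tau|=M. \tag{1}$$
*Then the sum of $z$ over the unordered crossing pairs is the same for all configurations in general position.*

*Proof.* Join two configurations by a generic path. Along it, the affine determinants of the $(2M-1)$-subsets vanish one at a time and change sign. Up to sign, these determinants are the coefficients of the dependences on the $2M$-subsets.

Suppose the determinant of $T$ vanishes, and let $\rho,\tau$ be the sign classes of the dependence on $T$ at that instant. Only the sets $T\cup\{i\}$, $i\notin T$, are affected. Their sign classes switch between $\{\rho\cup\{i\},\tau\}$ and $\{\rho,\tau\cup\{i\}\}$. This matters only if $|\rho|=M-1$ and $|\tau|=M$, or the reverse. The change in the sum is then the expression in (1), which is zero. □

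Let $\mathbb K=\mathbb F_2(t_1,\dots,t_N)$, and order monomials lexicographically with $t_N>\dots>t_1$. The *parity* of a nonzero polynomial is the set of $i$ for which $t_i$ has odd exponent in its leading monomial.

**Lemma 2.5.** *Let $\mathcal B$ be a symmetric bilinear form over $\mathbb K$. Suppose that $\mathcal B(\omega_j,\omega_j)$, $j\in[r]$, are nonzero polynomials with distinct parities. Then $\mathcal B(\omega,\omega)\ne0$ for every nontrivial linear combination $\omega$ of the $\omega_j$. In particular, the $\omega_j$ are linearly independent.*

*Proof.* Let $\omega=\sum a_j\omega_j$, and clear the denominators of the $a_j$. Cross terms cancel in pairs, so $\mathcal B(\omega,\omega)=\sum a_j^2\mathcal B(\omega_j,\omega_j)$. The nonzero summands have distinct parities, hence distinct leading monomials. □

## 3. Problem statement

For a finite nonempty set $V\subset Q$, let $\mathcal H_{\rm DC}(V)=\max_{\xi\in Q}\min_{p\in V}\|\xi-p\|$. For $1\le k\le n$, the objective function of [1] is
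$$\mathcal H_{n,k}(p_1,\dots,p_n)=\binom nk^{-1}\sum_{S\subset[n],\,|S|=k}\mathcal H_{\rm DC}(\{p_i\}_{i\in S}).$$
Gathering all agents at the origin has cost $1$.

A *profile* $c=(c_1,\dots,c_b)$ lists the sizes in a partition of the agents into nonempty clusters. Let $Q^n_c$ be the set of configurations in which the agents of each cluster share a position. Different clusters are allowed to coincide. A cluster is *heard* if at least one of its packets arrives, and *silent* otherwise. The optimal *gain* of the profile is
$$\mathcal G_{n,k}(c)=1-\min_{Q^n_c}\mathcal H_{n,k}.$$

Let $\gamma(t)=(1-t)/(1+t)$, a decreasing involution of $[0,1]$. With $q=1-k/n$, define
$$D(c)=\sum_{j=1}^b\gamma(q^{c_j}),\qquad \Lambda(c)=\min\Big\{1,\frac{\log(1+D(c)/d)}{d}\Big\}.$$
We call $D(c)$ the *critical dimension*. The profile $(1,\dots,1)$ imposes no restriction. For it we write $\mathcal G_{n,k}$ and $D_{n,k}=nk/(2n-k)$.

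**Remarks 3.1.** (i) Since $\gamma(e^{-\lambda})=\tanh(\lambda/2)$ is strictly subadditive in $\lambda\in(0,\infty]$, merging two clusters strictly decreases $D(c)$.

(ii) When $k$ is proportional to $d$, even a reliable network gains only $O(1/d)$, cf. Theorem 5.1(ii). The natural measure of the damage done by packet loss is therefore the ratio $\mathcal G_{n,k}/\mathcal G_{k,k}\le1$.

(iii) Projection onto a closed convex set does not increase distances to its points. Hence the gains that we construct are also attainable in every convex body of circumradius one in $\mathbb R^d$. •

## 4. Analysis of the objective function

We first express the gain in terms of margins. We then bound the number of loss patterns that a positively spanning set can survive, and turn this count into a probability estimate.

### 4.1. Spanning properties

**Lemma 4.1.** *Let $V\subset Q$ be finite and nonempty, and let $0<s\le1/2$.*

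*(i) If $\mathcal H_{\rm DC}(V)<1$, then $V$ positively spans $\mathbb R^d$.*

*(ii) $1-\mathcal H_{\rm DC}(V)\le A\log(1+|V|/d)/d$.*

*(iii) $\mathcal H_{\rm DC}(sV)\le1+s$. If $\operatorname{mg}(V)\ge s$, then $\mathcal H_{\rm DC}(sV)\le1-s^2/2$.*

*Proof.* For (i) and (ii) we may assume $r=\mathcal H_{\rm DC}(V)<1$. Each unit vector $u$ is within distance $r$ of some $p\in V$. Then $p\neq0$ and
$$\Big\langle u,\frac p{\|p\|}\Big\rangle\ge\frac{1-r^2+\|p\|^2}{2\|p\|}\ge\sqrt{1-r^2}.$$
This proves (i). It also shows that the convex hull of the normalized nonzero points contains $\sqrt{1-r^2}\,Q$. Theorem 2.2 and $1-r\le1-r^2$ give (ii).

The first claim in (iii) is the triangle inequality. For the second, let $\|u\|=1$ and $t\in[0,1]$, and choose $v\in V$ with $\langle u,v\rangle\ge s$. By convexity in $t$,
$$\|tu-sv\|^2\le t^2-2ts^2+s^2\le\max\{s^2,1-s^2\}=1-s^2. \qquad\square$$

### 4.2. Combinatorial properties

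Let $J\subset[N]$ be an interval of $L$ integers, and let $\mathcal F(J)$ be the space of $\mathbb K$-valued functions on the subsets of $J$. For $0\le l<L$, define
$$(\partial_l\omega)(\rho)=\sum_{i\in J\setminus\rho}t_i^l\,\omega(\rho\cup\{i\}).$$
Let $g_0,\dots,g_{L-1}\in\mathbb K^J$ be the basis dual to the Vandermonde rows $(t_i^l)_{i\in J}$, $0\le l<L$. For $X\subset\{0,\dots,L-1\}$, put $g_X(\sigma)=\det[g_a(i)]_{a\in X,i\in\sigma}$ if $|\sigma|=|X|$, and $g_X(\sigma)=0$ otherwise. Exterior powers of an invertible matrix are invertible, so the $g_X$ form a basis of $\mathcal F(J)$. Linearity of the determinant in one column gives
$$\partial_lg_X=g_{X\setminus\{l\}}\ \text{ if }l\in X,\qquad \partial_lg_X=0\ \text{ if }l\notin X. \tag{2}$$

For $m\geq0$ with $2m+1\le L$, let $Z_m(J)$ consist of the functions supported on $m$-sets and annihilated by $\partial_0,\dots,\partial_m$. By (2), it is spanned by the $g_X$ with $|X|=m$ and $X\cap\{0,\dots,m\}=\emptyset$. Its dimension is therefore $\binom{L-m-1}{m}$. Define
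$$R(\sigma,\tau)=\prod_{i\in\sigma,\,j\in\tau}(t_i+t_j),\qquad \mathcal B_m(\omega,\omega')=\sum_{\sigma\prec\tau}\omega(\sigma)\omega'(\tau)R(\sigma,\tau),$$
where the sum runs over $m$-subsets of $J$. The product $\prod_{j\in\tau}(t+t_j)$ has degree $m$ in $t$. Hence every $\omega\in Z_m(J)$ satisfies
$$\sum_{i\in J\setminus\rho}\omega(\rho\cup\{i\})R(\rho\cup\{i\},\tau)=0\quad\text{for }|\rho|=m-1,\ |\tau|=m. \tag{3}$$

**Lemma 4.2.** *The form $\mathcal B_m$ is symmetric on $Z_m(J)$. This space has a basis on which the values $\mathcal B_m(\omega,\omega)$ are nonzero polynomials in $(t_i)_{i\in J}$ with distinct parities.*

*Proof.* The case $m=0$ is trivial, so let $m\ge1$. Fix an $m$-set $\tau$. It cuts $J\setminus\tau$ into possibly empty intervals $I_0,\dots,I_m$, from left to right. Sum (3) over all $\rho$ with exactly one element in each of $I_1,\dots,I_{m-1}$. The terms with $i\in\tau$ vanish, and each set $\rho\cup\{i\}$ with $i\in I_1\cup\dots\cup I_{m-1}$ occurs twice. The terms with $i\in I_0$ or $i\in I_m$ remain, and give
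$$\sum_{\sigma:\,\sigma\prec\tau}\omega(\sigma)R(\sigma,\tau)=\sum_{\sigma:\,\tau\prec\sigma}\omega(\sigma)R(\sigma,\tau).$$
Multiplying by $\omega'(\tau)$ and summing over $\tau$ proves symmetry.

Let $W(U)=\prod_{i,j\in U,\,i<j}(t_i+t_j)$ be the Vandermonde determinant. For $T=\{i_0<\dots<i_{2m}\}\subset J$, set $\omega_T(\sigma)=W(T\setminus\sigma)$ on the $m$-subsets of $T$, and $\omega_T=0$ elsewhere. If $l\le m$ and $\rho$ is an $(m-1)$-subset of $T$, then $(\partial_l\omega_T)(\rho)$ is the determinant with rows $t^l,t^0,\dots,t^m$ and columns $T\setminus\rho$. It has a repeated row, so $\omega_T\in Z_m(J)$.

A pair $\sigma\prec\tau$ inside $T$ is determined by the element $i$ that it omits. It contributes
$$W(\tau\cup\{i\})\,W(\sigma\cup\{i\})\,R(\sigma,\tau)=W(T)$$
to $\mathcal B_m(\omega_T,\omega_T)$. There are $2m+1$ such pairs, so $\mathcal B_m(\omega_T,\omega_T)=W(T)$.

The leading monomial of $W(T)$ is $\prod_a t_{i_a}^a$, so its parity is $\{i_1,i_3,\dots,i_{2m-1}\}$. The sets arising in this way are the $m$-subsets of $J$ that contain no endpoint of $J$ and no two consecutive integers. There are $\binom{L-m-1}{m}$ of them. Choose one $T$ for each. By Lemma 2.5 the corresponding $\omega_T$ are independent, and so they form a basis. □

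Now let $N=bL$, and split $[N]$ into consecutive intervals $J_1,\dots,J_b$ of length $L$. The *type* of $F\subset[N]$ is $(|F\cap J_j|)_{j}$. The type of a tuple $X=(X_1,\dots,X_b)$ of subsets of $\{0,\dots,L-1\}$ is $(|X_j|)_j$. Let $\mu(X_j)$ be the largest $m\geq0$ such that $X_j$ has at least $m$ elements greater than $m$. Put $\mu(X)=\sum_j\mu(X_j)$.

**Proposition 4.3.** *Let $\Delta$ be a family of subsets of $[N]$ closed under taking subsets. Suppose there are points $w_1,\dots,w_N\in\mathbb R^\delta$, $\delta\ge1$, such that disjoint nonempty members of $\Delta$ have disjoint convex hulls. Then the number of members of $\Delta$ of any given type is at most the number of tuples $X$ of that type with $2\mu(X)\le\delta+1$.*

*Proof.* Identify the functions on subsets of $[N]$ with $\bigotimes_j\mathcal F(J_j)$, and write $g_X=\bigotimes_jg_{X_j}$.

*Step 1)* We show that no nonzero $\omega\in\bigotimes_jZ_{m_j}(J_j)$ is supported on $\Delta$ if $M=\sum m_j$ satisfies $2M\ge\delta+2$. Suppose $\omega$ is such a function, and define
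$$z(\sigma,\tau)=\omega(\sigma)\omega(\tau)\prod_jR(\sigma\cap J_j,\tau\cap J_j).$$
This function is symmetric and vanishes on intersecting pairs. In (1), all terms vanish unless $\tau$ has type $(m_j)_j$ and $\rho$ falls short of this type by one element in a single interval. In that case (1) follows from (3) in that interval. Thus Lemma 2.4 applies.

Regard the $w_i$ as points of $\mathbb R^{2M-2}$ and perturb them slightly into general position. No two members of $\Delta$ cross, so the sum in Lemma 2.4 is zero.

Now evaluate the sum on the moment curve. Two sets of the same type satisfy $\sigma\prec\tau$ exactly when $\sigma\cap J_j\prec\tau\cap J_j$ for every $j$. The sum is therefore $(\bigotimes_j\mathcal B_{m_j})(\omega,\omega)$. This tensor product form is symmetric. On the product of the bases from Lemma 4.2, its diagonal values have distinct parities, because different intervals involve disjoint sets of variables. By Lemma 2.5 the sum is nonzero, a contradiction.

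*Step 2)* Suppose the proposition fails for some type. Consider the functions supported on members of $\Delta$ of that type, and the span of the $g_X$ of that type with $2\mu(X)\ge\delta+2$. The dimensions of these two spaces add up to more than the number of sets of that type. Hence they share a nonzero element $\omega$.

Fix $j$. Among the $j$th components of the tuples that occur in the expansion of $\omega$, let $X^*$ be lexicographically first as an increasing list. Put $m=\mu(X^*)$, and let $Y$ be $X^*$ with its $m$ largest elements removed. Apply $\prod_{l\in Y}\partial_l$ in the $j$th factor. The result is still supported on $\Delta$. By (2), the terms with $X_j\not\supset Y$ disappear, and in the others $X_j$ is replaced by $X_j\setminus Y$. In particular, the result is nonzero and again has a single type.

Consider a surviving $X_j$. Since it does not precede $X^*$, the set $Y$ is an initial segment of it. For the same reason, if $m>0$, then
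$$\min(X_j\setminus Y)\ge\min(X^*\setminus Y)>m .$$
The $(m+1)$st largest element of $X_j$, if it exists, is $\max Y$, as it is for $X^*$. Consequently $\mu(X_j)=m=\mu(X_j\setminus Y)$, and $g_{X_j\setminus Y}\in Z_m(J_j)$.

The operation thus preserves $\mu(X)$ in every surviving term and leaves the other components unchanged. Performing it successively for $j=1,\dots,b$ produces a function excluded by Step 1. □

### 4.3. Probabilistic properties

For $q\in[0,1)$ and $x\ge1$, let $y(q,x)\ge1$ be the positive root of
$$y^2=(1-q)xy+q. \tag{4}$$

**Theorem 4.4** (Weighted upper bound). *Let $v_1,\dots,v_b\in\mathbb R^d$, and delete each $v_j$ independently with probability $q_j\in[0,1)$. Let $\pi$ be the probability that the remaining vectors positively span $\mathbb R^d$. Then, for every $x\ge1$,*
$$\pi\le x^{-d}\prod_{j=1}^by(q_j,x)\le x^{-d}\exp\Big((x-1)\sum_{j=1}^b\gamma(q_j)\Big). \tag{5}$$

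*Proof.* We may assume $\pi>0$, so that the vectors span $\mathbb R^d$ and $b>d$.

*Step 1)* Place a copy of the configuration in each summand of $(\mathbb R^d)^L$. Label the resulting $N=bL$ vectors $\tilde v_i$ so that $J_j$ indexes the copies of $v_j$. Delete them independently, with probability $q_j$ in $J_j$. Let $\Delta$ be the family of sets $F$ for which $\{\tilde v_i\}_{i\notin F}$ positively spans $\mathbb R^{dL}$. Positive spanning holds exactly when it holds in each summand, so the deleted set lies in $\Delta$ with probability $\pi^L$.

The subspace $U=\{(\langle u,\tilde v_i\rangle)_i\mid u\in\mathbb R^{dL}\}$ of $\mathbb R^N$ has dimension $dL$. Let $w_i$ be the image of the $i$th coordinate vector in $\mathbb R^N/U$. Suppose that disjoint nonempty $\sigma,\tau\in\Delta$ have intersecting convex hulls. Then a probability vector supported on $\tau$ minus one supported on $\sigma$ equals $(\langle u,\tilde v_i\rangle)_i$ for some $u\ne0$. This gives $\langle u,\tilde v_i\rangle\le0$ for all $i\notin\tau$, contradicting $\tau\in\Delta$. Thus Proposition 4.3 applies with $\delta=N-dL$.

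Let the $X_j\subset\{0,\dots,L-1\}$ be independent random sets, with $X_j$ containing each element independently with probability $q_j$. A deletion pattern and a tuple of the same type have the same probability. Proposition 4.3 and Markov's inequality give
$$\pi^L\le\mathbb P\Big(\sum_j\big(L-2\mu(X_j)\big)\ge dL-1\Big)\le x^{1-dL}\prod_j\mathbb E\,x^{L-2\mu(X_j)}. \tag{6}$$

*Step 2)* Fix $j$ and put $y=y(q_j,x)$. Examine the integers $L-1,L-2,\dots$ in turn, and let $a_r$ be the number of the first $r$ of them that lie in $X_j$. Let $T\le L-1$ be the first $r\geq0$ with $r+a_r\ge L-1$. By the definition of $\mu$, we have $\mu(X_j)=L-1-T$. Since $r+a_r$ grows by at most two per step, $T+a_T\le L$. Hence
$$L-2\mu(X_j)=2T+2-L\le T-a_T+2.$$
By (4), $x^{r-a_r}y^{-(r+a_r)}$ is a martingale with mean one. Stopping it at $T$ gives $\mathbb E\,x^{T-a_T}\le y^L$. Therefore (6) yields
$$\pi^L\le x^{1+2b-dL}\prod_jy(q_j,x)^L .$$
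Taking $L$th roots and letting $L\to\infty$ proves the first inequality in (5). The second follows from $y(q,1)=1$ and
$$\frac{\partial}{\partial x}\log y(q,x)=\frac{1-q}{\sqrt{(1-q)^2x^2+4q}}\le\gamma(q)\qquad(x\ge1). \qquad\square$$

The extremal examples are the classical Gale diagrams of cyclic polytopes.

**Lemma 4.5.** *Let $V_{\ell,L}\subset\mathbb R^\ell$ consist of the normalizations of $(-1)^i(1,i,\dots,i^{\ell-1})$, indexed by $i\in[L]$. Fix $q\in[0,1)$ and $\eta\in(0,1)$, and delete each vector independently with probability $q$. If $L\to\infty$ and $\ell\le(1-\eta)\gamma(q)L$, then the remaining vectors positively span $\mathbb R^\ell$ with probability tending to one.*

*Proof.* Start at index $1$. If the current vector is present, select it and advance by one. Otherwise advance by two. Let $\nu_L$ be the number of indices selected in $[L]$. The steps are independent, have mean $1+q$, and each makes a selection with probability $1-q$. By the law of large numbers, $\nu_L/L\to\gamma(q)$ in probability.

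It remains to show that $\nu_L\ge\ell+1$ implies positive spanning. The selected indices alternate in parity. If spanning fails, some nonzero polynomial $f$ of degree less than $\ell$ has $(-1)^if(i)\le0$ at the first $\ell+1$ of them. The divided difference of $f$ at these points is zero, and all its terms have the same weak sign. Thus $f$ vanishes at all $\ell+1$ points, a contradiction. □

**Remark 4.6.** *(The factor in (5) is optimal):* Fix $q<1$ and $x>1$, so that $y=y(q,x)>1$. The numbers $\phi_L=\mathbb E\,x^{\nu_L}$ satisfy $\phi_L=(1-q)x\phi_{L-1}+q\phi_{L-2}$ and $\phi_0=\phi_{-1}=1$. Hence $\phi_L\ge y^L$. Suppose the first inequality in (5) held for all configurations with $q_j\equiv q$ and a factor $y'<y$. Applying it to $V_{j-1,L}$ gives $\mathbb P(\nu_L=j)\le x^{1-j}(y')^L$ for $j\ge2$. Then $y^L\le x+Lx(y')^L$, which is false for large $L$. •

## 5. Characterization of the critical dimension

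From now on $q=1-k/n$. By *independent drops* we mean that each packet is lost independently with probability $q$. The clusters are then silent independently, with probabilities $q^{c_j}$.

### 5.1. Performance bounds

**Theorem 5.1.** *Let $d\ge1$, $1\le k\le n$, and let $c$ be any profile.*

*(i) If $\varepsilon\in(0,1)$ and $d\ge(1+\varepsilon)D(c)$, then $\mathcal G_{n,k}(c)\le2e^{-\varepsilon^2d/8}$.*

*(ii) In all cases, $\mathcal G_{n,k}(c)\le4A\Lambda(c)$.*

*Proof.* Fix a configuration in $Q^n_c$. By Lemma 4.1(i), $1-\mathcal H_{n,k}$ is at most the probability that the heard positions positively span. This event is monotone. Put $r=D(c)/d$, and apply Lemma 2.3 and Theorem 4.4 with $x=1/r$. We obtain
$$1-\mathcal H_{n,k}\le2e^{d(1-r+\log r)}\le2e^{-d(1-r)^2/2}.$$
Since $1-r\ge\varepsilon/2$, (i) follows.

By Lemma 2.3, cluster $j$ is heard with probability at most $2(1-q^{c_j})\le4\gamma(q^{c_j})$. The expected number of distinct heard positions is thus at most $4D(c)$. Lemma 4.1(ii) and Jensen's inequality give
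$$\mathcal G_{n,k}(c)\le A\log(1+4D(c)/d)/d\le 4A\log(1+D(c)/d)/d .$$
Together with $\mathcal G_{n,k}(c)\le1$, this proves (ii). □

### 5.2. Construction strategy

Lemma 4.5 has the right threshold but gives no useful estimate of the margin in high dimension. We therefore use it only in blocks of bounded dimension, where a positive margin is bounded below. A small fraction of the blocks will fail. To tolerate this, we project their direct sum onto a subspace in which no vector is concentrated on few coordinates.

Fix $\eta\in(0,1)$, let $\kappa$ be given by Theorem 2.1, and put $\beta=(\kappa/64)^{4/\kappa^2}$.

**Lemma 5.2.** *Suppose that $B$ disjoint blocks of clusters are given, and that each of their clusters is assigned a unit vector of $\mathbb R^\ell$. Suppose that, under independent drops, the heard vectors of each block have margin at least $s_0$ with probability at least $1-\beta$. If $d\le(1-\eta)B\ell$ and $2^{-B}\le s_0\le1$, then*
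$$\mathcal G_{n,k}(c)\ge\frac{\kappa^2s_0^2}{32B}.$$

*Proof.* Put $N=B\ell$ and $s=\kappa s_0/(2\sqrt B)\le1/2$. Give each block its own summand of $\mathbb R^N=(\mathbb R^\ell)^B$. Identify $\mathbb R^d$ isometrically with the subspace $E$ from Theorem 2.1. Let $v_j$ be the orthogonal projection onto $E$ of the vector of cluster $j$, with $v_j=0$ for unused clusters. Deploy cluster $j$ at $sv_j$.

Call a block *bad* if its heard vectors have margin less than $s_0$, and *good* otherwise. Suppose fewer than $\kappa^2B/4$ blocks are bad, and let $u\in E$ be a unit vector. By Cauchy–Schwarz, the bad blocks contribute at most $\kappa\sqrt N/2$ to $\|u\|_1$. The component $u'$ of $u$ in some good block therefore satisfies
$$\|u'\|\ge\frac{\|u'\|_1}{\sqrt\ell}\ge\frac{\kappa\sqrt N}{2B\sqrt\ell}=\frac{\kappa}{2\sqrt B}.$$
Projection onto $E$ preserves inner products with $u$, so some heard cluster has $\langle u,v_j\rangle\ge s$. Hence the heard $v_j$ have margin at least $s$.

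Under independent drops, the probability of at least $\kappa^2B/4$ bad blocks is at most $2^B\beta^{\kappa^2B/4}=(\kappa/32)^B$. This is at most $s/8$, because $s_0\ge2^{-B}$ and $16^{B-1}\ge\sqrt B$. By Lemma 2.3, when exactly $k$ packets arrive, the margin is less than $s$ with probability at most $s/4$. Lemma 4.1(iii) now gives
$$\mathcal H_{n,k}\le1-\frac{s^2}2+\frac s4\Big(s+\frac{s^2}2\Big)\le1-\frac{s^2}8. \qquad\square$$

### 5.3. The performance bounds are attained

**Theorem 5.3.** *For each $\varepsilon\in(0,1)$ there are $a(\varepsilon)>0$ and $d_0(\varepsilon)$ such that, for all $1\le k\le n$ and all profiles $c$,*
$$d_0(\varepsilon)\le d\le(1-\varepsilon)D(c)\quad\Longrightarrow\quad\mathcal G_{n,k}(c)\ge a(\varepsilon)\Lambda(c).$$

*Proof.* Put $\eta=\varepsilon/8$ and $D=D(c)$, and take $\kappa,\beta$ as in Section 5.2. We may merge clusters, since this only shrinks the set of admissible configurations.

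*Step 1)* We first reduce to boundedly many levels of reliability. Write $q^{c_j}=e^{-\lambda_j}$ with $\lambda_j\in(0,\infty]$, and call $\gamma(q^{c_j})=\tanh(\lambda_j/2)$ the *value* of cluster $j$. Greedily merge the clusters with $\lambda_j<\eta$ into groups whose total $\lambda$ lies in $[\eta,2\eta)$. Leave unused a remainder with total less than $\eta$. Each group satisfies
$$\tanh(\lambda/2)\ge(1-\eta)\lambda/2\ge(1-\eta)\sum_{j\text{ in the group}}\tanh(\lambda_j/2).$$
The clusters now in use are each silent with probability at most $e^{-\eta}$ under independent drops, and their values sum to at least $(1-\eta)(D-1)$.

Round each value down to a power of $1-\eta$. The rounded values lie in a finite set $\Theta\subset(0,1]$ that depends only on $\eta$, and they sum to at least $(1-\eta)^2(D-1)$. A cluster of rounded value $\theta$ is silent with probability at most $\gamma(\theta)$.

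*Step 2)* We obtain a gain of order $1/d$. For $\theta\in\Theta$, put $L_\theta=\lceil\ell/((1-\eta)\theta)\rceil$. By Lemma 4.5, we can fix $\ell\ge1/\eta$, depending only on $\eta$, so that each $V_{\ell,L_\theta}$ positively spans with probability at least $1-\beta$ under deletion probability $\gamma(\theta)$. Smaller deletion probabilities can only increase this probability. Let $s_0$ be the least positive margin of a subset of any of these finitely many configurations.

Split the clusters of rounded value $\theta$ into blocks of size $L_\theta$, leaving fewer than $L_\theta$ unused. Assign the vectors $V_{\ell,L_\theta}$ to each block. Since $\theta L_\theta\le\ell/(1-\eta)+1\le\ell/(1-\eta)^2$, the number of blocks is at least
$$(1-\eta)^4(D-1)/\ell-|\Theta|.$$
We have $D\ge d/(1-8\eta)$ and $(1-\eta)^5>1-8\eta$. So, for $d\ge d_0(\varepsilon)$, there are at least $B=\lceil d/((1-\eta)\ell)\rceil$ blocks, and also $s_0\ge2^{-B}$. As $B\le d$, Lemma 5.2 gives
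$$\mathcal G_{n,k}(c)\ge\frac{\kappa^2s_0^2}{32d}. \tag{7}$$

*Step 3)* We obtain the logarithmic factor. Fix an integer $h\geq1$ with $e^{-\eta h}\le\beta/3$. If $D/d\le(18h)^2$, then (7) proves the theorem. Otherwise we form new blocks, of dimension
$$\ell=\min\Big\{d,\Big\lfloor\log_3\frac{D}{6hd}\Big\rfloor\Big\}\ge\frac{d\,\Lambda(c)}3 .$$
A maximal $1$-separated subset of the unit sphere of $\mathbb R^\ell$ has margin at least $1/2$. By comparison of volumes, it has at most $3^\ell$ points. Form a block by assigning $h\ell$ clusters to each of these points. Under independent drops, every point is heard with probability at least $1-3^\ell(\beta/3)^\ell\ge1-\beta$.

We need $B=\lceil d/((1-\eta)\ell)\rceil\le3d/\ell$ blocks, which use at most $3hd\,3^\ell\le D/2$ clusters. Values are at most one, so Step 1 supplies at least $(1-\eta)(D-1)\ge D/2$ clusters. Lemma 5.2 with $s_0=1/2$ gives
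$$\mathcal G_{n,k}(c)\ge\frac{\kappa^2\ell}{384\,d}\ge\frac{\kappa^2}{1152}\Lambda(c). \qquad\square$$

We can now compare an unreliable network with a reliable one that delivers the same number of packets. Note that $d<D_{n,k}$ is equivalent to $k>2nd/(n+d)$.

**Corollary 5.4.** *Let $\varepsilon\in(0,1)$ and $1\le k\le n$.*

*(i) If $d_0(\varepsilon)\le d\le(1-\varepsilon)D_{n,k}$, then $\mathcal G_{n,k}\ge\frac{a(\varepsilon)}{8A}\,\mathcal G_{k,k}$.*

*(ii) If $(1+\varepsilon)D_{n,k}\le d<k$, then $\mathcal G_{n,k}\le16d^2e^{-\varepsilon^2d/8}\,\mathcal G_{k,k}$.*

*Proof.* We have $D_{k,k}=k\le2D_{n,k}$, so (i) follows from Theorems 5.1(ii) and 5.3. For (ii), the $d+1\le k$ vertices of a regular simplex inscribed in $Q$ have margin $1/d$. Lemma 4.1(iii) with $s=1/(2d)$ gives $\mathcal G_{k,k}\ge1/(8d^2)$. Now apply Theorem 5.1(i). □

The last result restricts the minimizers. Their cluster sizes are not known in advance, so it uses Theorem 4.4 with unequal probabilities.

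**Corollary 5.5.** *For each $\varepsilon\in(0,1/2)$ there is $d_1(\varepsilon)$ with the following property. If $d\ge d_1(\varepsilon)$ and*
$$(1-2\varepsilon)D_{n,k}\le d\le(1-\varepsilon)D_{n,k},$$
*then in every minimizer of $\mathcal H_{n,k}$ at most $6\varepsilon n/\gamma(q)^2$ agents share their position with another agent.*

*Proof.* Write $\gamma=\gamma(q)$. Let $c$ be the profile formed by the coinciding agents of a minimizer, and let $n'$ agents belong to clusters of size at least two. Concavity of $\tanh$ gives, for $c_j\ge2$,
$$\gamma(q^{c_j})\le\frac{c_j}2\gamma(q^2)=\frac{c_j\gamma}{1+\gamma^2},$$
and this is also true for $q=0$. Hence $D(c)\le D_{n,k}\big(1-n'\gamma^2/(2n)\big)$.

By Theorem 5.3, for large $d$,
$$\mathcal G_{n,k}(c)=\mathcal G_{n,k}\ge a(\varepsilon)(\log2)/d>2e^{-\varepsilon^2d/8}.$$
Theorem 5.1(i) then forces $D(c)>d/(1+\varepsilon)\ge(1-3\varepsilon)D_{n,k}$. The two bounds on $D(c)$ give the claim. □

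**Remark 5.6.** *(Clustered and random deployments):* Let $k=n/2$, $d=\lfloor0.32n\rfloor$ and $n\to\infty$. Since $D_{n,k}=n/3$, the optimal deployment achieves a constant fraction of the gain of $k$ reliable agents. If every agent has a companion at its position, then $D(c)\le3n/10$ and the gain is exponentially small. Sampling the positions independently from a density also fails. By [4, 5], $k$ such samples positively span with probability at most $2^{1-k}\sum_{i\ge d}\binom{k-1}{i}$, which is exponentially small here. •

## 6. Conclusions

In a high-dimensional ball, a cluster of $c$ agents contributes $(1-q^c)/(1+q^c)$ to the critical dimension, and these contributions add. Repetition, which is optimal in the cases solved in [1] for the segment, therefore always narrows the range of dimensions in which deployment is effective. That range cannot be extended past $nk/(2n-k)$ by any constant factor, and a concatenated deployment approaches this limit.

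Three questions remain open. We have not determined the width of the transition or the true dependence of $a(\varepsilon)$ on $\varepsilon$. Our construction relies on a subspace that Theorem 2.1 does not provide explicitly, and an explicit or distributed version would be useful. Finally, we do not know how much clustering the minimizers exhibit far below the critical dimension.

## References

[1] J. Cortés, Deployment of an unreliable robotic sensor network for spatial estimation, Systems & Control Letters 61 (2012) 41–49.

[2] P. Frasca, F. Garin, B. Gerencsér, J. M. Hendrickx, Optimal one-dimensional coverage by unreliable sensors, SIAM Journal on Control and Optimization 53 (2015) 3120–3140.

[3] S. Kumar, T. H. Lai, J. Balogh, On k-coverage in a mostly sleeping sensor network, Wireless Networks 14 (2008) 277–294.

[4] J. G. Wendel, A problem in geometric probability, Mathematica Scandinavica 11 (1962) 109–111.

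[5] U. Wagner, E. Welzl, A continuous analogue of the upper bound theorem, Discrete & Computational Geometry 26 (2001) 205–219.

[6] P. McMullen, The maximum numbers of faces of a convex polytope, Mathematika 17 (1970) 179–184.

[7] E. Welzl, Entering and leaving j-facets, Discrete & Computational Geometry 25 (2001) 351–364.

[8] D. L. Donoho, J. Tanner, Sparse nonnegative solution of underdetermined linear equations by linear programming, Proceedings of the National Academy of Sciences 102 (2005) 9446–9451.

[9] E. R. van Kampen, Komplexe in euklidischen Räumen, Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg 9 (1933) 72–78.

[10] G. Kalai, Algebraic shifting, Advanced Studies in Pure Mathematics 33 (2002) 121–163.

[11] E. Babson, I. Novik, Face numbers and nongeneric initial ideals, Electronic Journal of Combinatorics 11 (2) (2006) R25.

[12] G. Kalai, E. Nevo, I. Novik, Bipartite rigidity, Transactions of the American Mathematical Society 368 (2016) 5515–5545.

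[13] L. Crespo Ruiz, F. Santos, Bar-and-joint rigidity on the moment curve coincides with cofactor rigidity on a conic, Combinatorial Theory 3 (1) (2023).

[14] S. A. Papadakis, V. Petrotou, The characteristic 2 anisotropicity of simplicial spheres, arXiv:2012.09815, 2020.

[15] R. Oba, Multigraded strong Lefschetz property for balanced simplicial complexes, arXiv:2408.17110, 2024.

[16] Of links and rings, preprint, arXiv:2612.37506, 2026.

[17] G. D. Forney, Concatenated Codes, MIT Press, 1966.

[18] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Mathematics of the USSR-Izvestiya 11 (1977) 317–333.

[19] B. Carl, A. Pajor, Gelfand numbers of operators with values in a Hilbert space, Inventiones Mathematicae 94 (1988) 479–504.

[20] I. Bárány, Z. Füredi, Approximation of the sphere by polytopes having few vertices, Proceedings of the American Mathematical Society 102 (1988) 651–659.

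[21] R. Kaas, J. M. Buhrman, Mean, median and mode in binomial distributions, Statistica Neerlandica 34 (1980) 13–18.
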